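# ReCor: Optimal Value Error in Fitted Policy Evaluation via Reciprocal Distribution Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** DisCor downweights a transition when an error estimate, propagated by its own Bellman recursion, indicates that the target is inaccurate. Its objective is the mean absolute value error. We ask what a rule of this kind can guarantee when the data is already on-policy. We first show that DisCor's exponential weights can diverge on a three-state problem that unweighted training solves, and that a weight function preserves convergence on all problems exactly when its reciprocal is concave. We then show that the propagated estimate achieves something no fixed convex loss can. For discounts $\gamma>1/2$, on-policy regression with any such loss can settle arbitrarily far from the best mean absolute error in the function class. Dividing the data distribution by a propagated running maximum of residuals comes within a factor $1/(1-\gamma)$ of that error, on every closed convex class and without knowledge of the true values. No sequence of training distributions has a smaller worst-case factor. The same method attains the optimal factor $(1-\gamma^q)^{-1/q}$ in $L^q$ for all $1\le q\le2$, with the Tsitsiklis–Van Roy bound as the case $q=2$.

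## 1 Introduction

Fitted value methods regress onto targets that are themselves estimates. Kumar, Gupta and Levine [1] proposed to choose the training distribution with this in mind. Their objective is the *value error*, the mean absolute error under the on-policy distribution. Their algorithm, DisCor, accumulates Bellman residuals into an error model and gives exponentially small weight to targets that the model distrusts. Its derivation passes through several relaxations, and it comes with no general guarantee on the value error.

For a fixed policy, the on-policy distribution already has a classical guarantee: least-squares iteration converges, and its $L^2$ error is at most $(1-\gamma^2)^{-1/2}$ times the best in the class [2, 3]. Reweighting could therefore do harm. It could also do good, since a function that is accurate on all but a few rare states can have small absolute error and large squared error. This suggests two questions. Which weightings by target error keep the on-policy guarantee? And can any of them control the value error itself?

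Our first contribution answers the first question. The safe weight functions are exactly the reciprocals of concave functions, which excludes the exponential at every temperature. Our second contribution is an algorithm, **ReCor** (reciprocal correction), that answers the second question with the optimal constant. It is Huber regression with a separate threshold at each state-action pair, supplied by a DisCor-like recursion. Some information beyond the current residual is needed, because for $\gamma>1/2$ no fixed convex loss has a finite approximation factor.

The results concern exact backups for a fixed policy. We also give a version with a parametric error model and a consequence for policy iteration. We report no experiments.

## 2 Preliminaries

Fix a policy $\pi$ in a finite MDP with discount $\gamma\in(0,1)$, and let $H=1/(1-\gamma)$. Let $P$ be the transition matrix on state-action pairs, $\mathcal BQ=r+\gamma PQ$ the Bellman operator, and $Q^\pi$ its fixed point. Operations on functions are pointwise. We write $\mu[f]$ for the mean of $f$ under the data distribution $\mu$, and $\|f\|_q=\mu[|f|^q]^{1/q}$. Data and training distributions have full support. Except in Section 5.1, $\mu$ is stationary: $\mu P=\mu$.

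The function class $\mathcal Q$ is nonempty, closed and convex, and $\Pi_p$ is the projection onto it in $L^2(p)$. We study iterations

$$Q_k=\Pi_{p_k}\mathcal BQ_{k-1}.\tag{1}$$

The error, the residual and the target error are

$$e_k=Q_k-Q^\pi,\qquad \delta_k=Q_k-\mathcal BQ_{k-1},\qquad t_k=\gamma Pe_{k-1},$$

so that $e_k=t_k+\delta_k$. The best available error is $\varepsilon_q=\min_{f\in\mathcal Q}\|f-Q^\pi\|_q$. The *approximation factor* of a method is the supremum of $\limsup_k\|e_k\|_q/\varepsilon_q$ over problems and initializations.

When there is one action and the start distribution is $\mu$, we have $Q^\pi=Q^*$, the on-policy and replay distributions both equal $\mu$, and $\|e_k\|_1$ is the value error of [1, Definition 3.1]. All our counterexamples have one action, so they also apply to fitted Q-iteration.

**DisCor with a general weight function.** For a continuous $w:[0,\infty)\to(0,\infty)$ and $\Delta_0\ge0$, run (1) with

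$$\sigma_k=\gamma P\Delta_{k-1},\qquad p_k\propto\mu\,w(\sigma_k),\qquad \Delta_k=|\delta_k|+\sigma_k.\tag{2}$$

DisCor takes $w(\sigma)=\exp(-\sigma/\tau_k)$, where the temperature $\tau_k$ is fixed or is a moving average of $\mu[\Delta_j]$. As in the analysis of [1], the error model is tabular, until Section 4.2.

## 3 Downweighting Inaccurate Targets with On-Policy Data

### 3.1 A Didactic Example

Take three states $0,1,2$, zero rewards, and the class $\mathcal Q=\mathbb R\phi$, where

$$P=\begin{pmatrix}1-2\lambda&\lambda&\lambda\\ 1/2&1/4&1/4\\ 1/2&1/4&1/4\end{pmatrix},\qquad \mu\propto(1,2\lambda,2\lambda),\qquad \phi=(\gamma\lambda/4,\,1,\,0).$$

The class contains $Q^\pi=0$, so unweighted training converges.

For small $\lambda$, DisCor correctly finds that the rare states have inaccurate targets, and it nearly removes them from the regression. But state 1 is the one that keeps the coefficient in check. Fitting state 0 alone multiplies the coefficient by at least four, which makes the rare states look worse still.

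**Theorem 3.1 (Divergence of DisCor).** *For every $\gamma\in(0,1)$ there is $\lambda\in(0,1/4)$ with the following property. Let $Q_0=\theta_0\phi$ with $\theta_0\ge\tau_0/\lambda$, and let $0\le\Delta_0\le|e_0|$. For any temperatures satisfying $0<\tau_k\le\max\{\tau_0,\max_{j<k}\mu[\Delta_j]\}$, DisCor produces $Q_k=\theta_k\phi$ with $\theta_k\ge2^{k-3}\gamma\theta_0$.*

This covers fixed and automatic temperatures, and error models initialized at zero or at the true error. The proof is in Appendix A.1.

### 3.2 Theoretical Analysis

Call $w$ *safe* if (2) gives $Q_k\to Q^\pi$ for every discount, every problem with $Q^\pi\in\mathcal Q$, and every initialization $(Q_0,\Delta_0)$.

**Theorem 3.2 (Safe weight functions).** *The function $w$ is safe if and only if $1/w$ is concave. In that case $\|e_k\|_1=O(\gamma^{k/2})$.*

*Proof (sketch).* If $1/w$ is concave, then $\mu[e_k^2\,w(\Delta_k)]$ contracts by $\gamma$ at each step. Otherwise, a state that branches between two levels of estimated error can increase this quantity, and we turn the increase into a spurious fixed point. Appendix A.2 has the full proof. ∎

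For example, $w(\sigma)=(1+\sigma)^{q-2}$ is safe exactly when $1\le q\le2$. Reciprocal decay is thus the fastest safe decay.

### 3.3 The Current Residual Is Not Enough

One might try to control absolute error by using a robust loss in place of an error model. This amounts to weights that depend only on the current residual.

**Theorem 3.3 (Fixed losses).** *Let $\ell:\mathbb R\to\mathbb R$ be convex with its unique minimum at $0$, let $\gamma>1/2$, and let $C<\infty$. There is a deterministic problem with a one-dimensional linear class, and a function $Q\in\mathcal Q$, such that $Q$ is the unique minimizer of $f\mapsto\mu[\ell(f-\mathcal BQ)]$ over $\mathcal Q$ and $\|Q-Q^\pi\|_1>C\varepsilon_1$.*

Losses that are smooth at zero, including the squared and Huber losses, can be captured by a rare state. Losses with a kink at zero, including the absolute loss, can stall even when $\varepsilon_1=0$. See Appendix A.3.

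## 4 Optimal Distributions for the Value Error

Fix $q\in[1,2]$. For $u\in\mathbb R$ and $h,\sigma>0$, define

$$U(u,h)=\tfrac q2\,u^2h^{q-2}+\big(1-\tfrac q2\big)h^q,\qquad \ell_\sigma(u)=U\big(u,\max\{|u|,\sigma\}\big).$$

The loss $\ell_\sigma$ is quadratic on $[-\sigma,\sigma]$ and equals $|u|^q$ outside. For $q=1$ it is a scaled and shifted Huber loss. Starting from any $Q_0$ and any $h_0>0$, ReCor iterates

$$\sigma_k=\gamma Ph_{k-1},\qquad Q_k\in\arg\min_{f\in\mathcal Q}\mu\big[\ell_{\sigma_k}(f-\mathcal BQ_{k-1})\big],\qquad h_k=\max\{|\delta_k|,\sigma_k\}.\tag{3}$$

**Theorem 4.1 (Main result).** *Iteration (3) is an instance of (1), with $p_k\propto\mu\,h_k^{q-2}$. The quantity $W_k=\mu[U(e_k,h_k)]$ satisfies*

$$\|e_k\|_q^q\le W_k\le\gamma^qW_{k-1}+\varepsilon_q^q.$$

*Hence $\limsup_k\|e_k\|_q\le(1-\gamma^q)^{-1/q}\varepsilon_q$. In particular, if $q=1$ and $h_0$ is a constant with $h_0\ge|e_0|$, then*

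$$\|Q_k-Q^\pi\|_1\le\gamma^kh_0+\frac{1-\gamma^k}{1-\gamma}\,\min_{f\in\mathcal Q}\|f-Q^\pi\|_1.$$

*Proof (sketch).* A backup maps the pair $(e,h)$ to $(\gamma Pe,\gamma Ph)$. Since $U$ is jointly convex and homogeneous, this multiplies the mean of $U$ by at most $\gamma^q$. A pointwise inequality shows that the regression adds at most $\varepsilon_q^q$. Appendix B.1 has the full proof. ∎

The theorem assumes no Bellman completeness and involves no dimension. It also gives one precise form of the corrective feedback sought in [1]: an upper bound on the value error decreases at every step while it exceeds $\varepsilon_1/(1-\gamma)$.

The factor cannot be improved, even by distributions chosen with knowledge of $Q^\pi$.

**Theorem 4.2 (Optimality).** *For every $n\ge2$ there is an $n$-state problem with a linear class and $\varepsilon_q>0$ such that, for every $Q_0$, every sequence $(p_k)$ and every $k\ge n$, iteration (1) satisfies*

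$$\|e_k\|_q^q=\frac{1-\gamma^{qn}}{1-\gamma^q}\,\varepsilon_q^q.$$

*Proof.* Take the cycle $j\to j-1\pmod n$ with uniform $\mu$, the class $\mathcal Q=\{f:f(0)=0\}$, and rewards for which $Q^\pi=-\mathbf 1_{\{0\}}$. Then $\varepsilon_q^q=1/n$. Every projection matches its targets away from state $0$. So $e_k(0)=1$ for $k\ge1$, and $e_k(j)=\gamma e_{k-1}(j-1)$ for $j\ne0$. For $k\ge n$ this gives $e_k(j)=\gamma^j$. ∎

### 4.1 Summing Versus Maximizing Residuals

ReCor replaces the sum in DisCor's recursion by a maximum. We can instead keep $\Delta_k=|\delta_k|+\sigma_k$ with $\sigma_k=\gamma P\Delta_{k-1}$ and $\Delta_0>0$, and use $p_k\propto\mu/\Delta_k$. This is regression with the strictly convex loss $|u|-\sigma_k\log(1+|u|/\sigma_k)$, whose derivative is $u/(\sigma_k+|u|)$.

**Theorem 4.3.** *This method satisfies $\limsup_k\|e_k\|_1\le\sqrt{1+\gamma}\,H^{3/2}\varepsilon_1$. For every $\gamma\ge1/2$ there is a problem on which it has a fixed point with $\|e\|_1\ge H^{3/2}\varepsilon_1/12>0$.*

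DisCor's own error model therefore suffices for a dimension-free guarantee, and taking the maximum saves a factor of order $\sqrt H$. The proof is in Appendix B.2.

### 4.2 A Parametric Error Model

Let $q=1$ and $\beta\in[\gamma,1)$. Let $\mathcal H$ be a closed convex cone of nonnegative functions satisfying the drift condition $\gamma Ph\le\beta h$. An example is the cone generated by the constant $1$ and finitely many known Lyapunov functions. From a positive $h_0\in\mathcal H$, solve the convex program

$$(Q_k,h_k)\in\arg\min\big\{\mu[U(f-\mathcal BQ_{k-1},h)]:\ f\in\mathcal Q,\ h\in\beta h_{k-1}+\mathcal H\big\}.\tag{4}$$

This is again (1) with $p_k\propto\mu/h_k$. The error model is never backed up, and $\mathcal H$ need not be closed under $P$.

Define $\|g\|_{\mathcal H}=\inf\{\mu[U(g,h)]:h\in\mathcal H,\ h>0\}$. It is at least $\|g\|_1$. It is at most $\mu[h]$ for every positive $h\in\mathcal H$ with $h\ge|g|$, and at most $\|g\|_2$ if $1\in\mathcal H$.

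**Theorem 4.4.** *Under (4), the quantity $W_k=\mu[U(e_k,h_k)]$ satisfies*

$$\|e_k\|_1\le\|e_k\|_{\mathcal H}\le W_k\le\beta W_{k-1}+\inf_{f\in\mathcal Q}\|f-Q^\pi\|_{\mathcal H}.$$

The method thus competes with the best envelope in $\mathcal H$ for the approximation error, without being told which one it is. See Appendix B.3.

## 5 The Reciprocal Correction (ReCor) Algorithm

> **Algorithm 1: ReCor for the value error ($q=1$)**
>
> Initialize $Q_0$ and a positive error model $h_0$. For $k=1,2,\dots$:
> 1. Compute targets $y_k=r+\gamma PQ_{k-1}$ and thresholds $\sigma_k=\gamma Ph_{k-1}$.
> 2. Choose $Q_k\in\mathcal Q$ to minimize $\mu[\ell_{\sigma_k}(Q_k-y_k)]$.
> 3. Set $h_k=\max\{|Q_k-y_k|,\sigma_k\}$.

**Intuitive explanation.** A state-action pair pulls on the fit with force $\delta_k/h_k\in[-1,1]$. The bound on this force prevents a rare state from dominating. The threshold weakens the pull of any pair whose successors have large residuals, so a chain of mutually consistent wrong values cannot outvote the residual at its source.

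**Details.** Step 2 is one convex regression onto frozen targets, and there is no temperature. The proof of Theorem 4.1 uses the Bellman operator only through $|t_k|\le\gamma P|e_{k-1}|$. It therefore also covers optimal stopping, where $\mathcal BQ=r+\gamma P\max\{Q,G\}$ for a stopping payoff $G$.

### 5.1 Discounted Marginals and Policy Iteration

Let $\nu$ be a start distribution on state-action pairs, and let $d_\nu^\pi=(1-\gamma)\sum_{j\ge0}\gamma^j\nu P^j$.

No method of the form (1) has a finite factor when both errors are measured in $L^1(d_\nu^\pi)$. To see this, open the cycle of Theorem 4.2 into a path that starts at $n-1$ and moves from $0$ to an absorbing state. State $j$ has mass proportional to $\gamma^{-j}$ and limiting error $\gamma^j$, so the ratio is $n$. The guarantee survives if the final error is measured under $\nu$.

**Corollary 5.1.** *Let $\nu$ have full support and let $r\in[0,1]$. Run Algorithm 1 with $\mu=d_\nu^\pi$, $Q_0=0$ and $h_0=H$. Let $\widehat Q^\pi$ be $\frac1K\sum_{k<K}Q_k$ clipped to $[0,H]$, and let $\varepsilon(\pi)=\min_{f\in\mathcal Q}d_\nu^\pi[|f-Q^\pi|]$.*

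*(a) We have $\nu[|\widehat Q^\pi-Q^\pi|]\le H(\varepsilon(\pi)+H/K)$.*

*(b) Let $J$ denote expected return, let $d^*$ be the discounted state marginal of an optimal policy $\pi^*$, and put $C=\max_{s,a}d^*(s)/\nu(s,a)$. Let $\pi_1$ be uniform, and set $\pi_{i+1}\propto\pi_i\exp(\alpha\widehat Q^{\pi_i})$ with $\alpha=H^{-1}\sqrt{8\log|\mathcal A|/T}$. Then*

$$\frac1T\sum_{i=1}^T\big(J(\pi^*)-J(\pi_i)\big)\le H^2\left(\sqrt{\frac{\log|\mathcal A|}{2T}}+C\max_i\varepsilon(\pi_i)+\frac{CH}K\right).$$

Part (b) follows the usual analysis of softmax policy iteration [21]. The difference is that it is linear in the $L^1$ approximation error. The proof is in Appendix C.

## 6 Related Work

Approximation factors for temporal-difference fixed points begin with Tsitsiklis and Van Roy [2, 3]. Their optimality has been studied in Hilbert norms [6], and off-policy in $L^2$ and $L^\infty$ [5]. The $L^q$ bounds for approximate value iteration [7] are stated in terms of the errors of fitting each backup, which approximability of $Q^\pi$ alone does not control. Approximate linear programming [8] bounds a weighted $L^1$ error by a sup-norm approximation error weighted by a Lyapunov function. The drift condition in Section 4.2 comes from that work.

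Closest to our objective, Patterson, Liao and White [4] minimize absolute and Huber Bellman errors by saddle-point methods. Since $P$ is nonexpansive on $L^1(\mu)$, a minimizer of the absolute Bellman error has factor at most $(1+\gamma)/(1-\gamma)$. That approach differentiates through the targets. The authors note that the fixed points of Huber regression onto frozen targets remain to be understood. Theorem 3.3 shows that they can be arbitrarily poor in $L^1$, and Theorem 4.1 repairs them with the smaller factor $1/(1-\gamma)$. We know of no earlier finite $L^1$ factor for an iteration of the form (1) on general linear classes.

Emphatic weighting [9] and the recent occupancy-weighted methods of van der Laan and Kallus [10, 11] restore a contraction in $L^2$ by propagating mass forward. Our weights divide by a function propagated backward. Arbitrary weights are known to be able to destabilize on-policy learning [12], and DisCor is known to slow learning on some tabular problems [13]. Weighting by inverse uncertainty has been used in offline learning [14]. We have not found a characterization like Theorem 3.2 in this literature.

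Several of our tools are classical. The function $U$ is the usual majorant in reweighted least squares [16], and its minimization over $h$ is related to Huber's joint estimation of scale [15]. The functional $\|\cdot\|_{\mathcal H}$ appears in structured sparsity [17]. The backup inequality is a form of the Schur test. Potentials that divide a square by a running maximum occur in pathwise martingale inequalities [18].

## 7 Discussion, Future Work and Open Problems

Propagating residuals, as proposed in [1], gives a fitted method a guarantee that no fixed convex loss provides when $\gamma>1/2$. With reciprocal weights and a running maximum, that guarantee is optimal.

The optimality is among training distributions for (1). A learner that computes $Q^\pi$ from the full model and then projects it has factor one. Our analysis also uses expected residuals, which equal sampled ones only in deterministic problems, so a finite-sample theory with noisy targets remains open. Under misspecification we bound the error of the iterates without proving that they converge. Finally, we do not know what a recursion on residual magnitudes can achieve for $q>2$, and we prove no convergence result for greedy backups with a changing policy.

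# Appendices

We repeatedly use two facts. The first follows from $e_k=t_k+\delta_k$, and the second is Cauchy–Schwarz for $v>0$:

$$e_k^2=t_k^2-\delta_k^2+2\delta_ke_k,\qquad \frac{(Pe)^2}{Pv}\le P\Big(\frac{e^2}v\Big).\tag{5}$$

## A Proofs from Section 3

### A.1 Proof of Theorem 3.1

**Step 1: The coefficient.** Put

$$\rho_0=\frac{\gamma P\phi(0)}{\phi(0)}=4+\gamma(1-2\lambda)\in[4,5],\qquad \rho_1=\gamma P\phi(1)=\gamma P\phi(2)\in[\gamma/4,1/2].$$

The normal equation gives $\theta_k/\theta_{k-1}=(1-\omega_k)\rho_0+\omega_k\rho_1\in[\gamma/4,5]$, where

$$\omega_k=\frac{p_k(1)}{p_k(0)\phi(0)^2+p_k(1)}\le\frac{32}{\gamma^2\lambda}\exp\Big(-\frac{\sigma_k(1)-\sigma_k(0)}{\tau_k}\Big).$$

It suffices to show $\omega_k\le1/2$ for all $k\ge2$, since then $\theta_k\ge2\theta_{k-1}$. Fix $k\ge1$ and assume this for the indices $2,\dots,k$.

**Step 2: The error model.** Let $|f|_*=\max\{|f(0)|/(4\lambda),|f(1)|,|f(2)|\}$. Then $|\phi|_*=1$, $|Pf|_*\le\frac32|f|_*$ and $\mu[|f|]\le8\lambda|f|_*$. Hence

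$$|\Delta_j|_*\le\theta_j+\tfrac32\theta_{j-1}+\tfrac32|\Delta_{j-1}|_*.$$

With $L=13/\gamma$, we obtain $|\Delta_j|_*\le L\theta_j$ for all $j\le k$. Indeed, $|\Delta_0|_*\le\theta_0$ and $|\Delta_1|_*\le\theta_1+3\theta_0\le L\theta_1$, and the later steps follow from $1+\frac34+\frac34L\le L$.

**Step 3: The weights.** Since $\theta_j\le4\theta_k/\gamma$ for all $j\le k$, Step 2 gives

$$\tau_{k+1}\le416\lambda\theta_k/\gamma^2,\qquad \sigma_{k+1}(0)\le78\lambda\theta_k.$$

Also $\Delta_k(2)\ge|\delta_k(2)|=\rho_1\theta_{k-1}\ge\gamma\theta_k/20$, so $\sigma_{k+1}(1)\ge\gamma^2\theta_k/80$. For $78\lambda<\gamma^2/80$ we conclude

$$\omega_{k+1}\le\frac{32}{\gamma^2\lambda}\exp\Big(-\frac{\gamma^2(\gamma^2/80-78\lambda)}{416\lambda}\Big).$$

This is below $1/2$ once $\lambda$ is small in terms of $\gamma$ alone, which completes the induction. ∎

### A.2 Proof of Theorem 3.2

Write $\psi=1/w$.

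**Step 1: Sufficiency.** A positive concave function on $[0,\infty)$ is nondecreasing and satisfies $\psi(\gamma u)\ge\gamma\psi(u)$. By Jensen's inequality, $\psi(\sigma_k)\ge\gamma P\psi(\Delta_{k-1})$.

Set $V_k=\mu[e_k^2/\psi(\Delta_k)]$. Since $Q^\pi\in\mathcal Q$, optimality of the projection gives $\mu[\delta_ke_k/\psi(\sigma_k)]\le0$. Using $\Delta_k\ge\sigma_k$, (5) and stationarity,

$$V_k+\mu\Big[\frac{\delta_k^2}{\psi(\sigma_k)}\Big]\le\mu\Big[\frac{t_k^2}{\psi(\sigma_k)}\Big]\le\gamma V_{k-1}.$$

Both terms on the left are therefore at most $\gamma^kV_0$.

Let $D_k=\mu[\Delta_k]$. Cauchy–Schwarz and Jensen give $D_k\le D_{k-1}+\sqrt{\gamma^kV_0\,\psi(D_{k-1})}$. By concavity, $\psi(u)\le c(1+u)^2$ for some $c$, so

$$1+D_k\le(1+D_{k-1})\big(1+\sqrt{cV_0\gamma^k}\big).$$

Thus $D_k$ is bounded, and $\|e_k\|_1\le\sqrt{V_k\,\psi(D_k)}=O(\gamma^{k/2})$.

**Step 2: A criterion for failure.** Given a chain and a nonzero function $e$, put

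$$\delta=(I-\gamma P)e,\qquad \Delta=(I-\gamma P)^{-1}|\delta|,\qquad F=\mu[w(\gamma P\Delta)\,e\,\delta].$$

If $F=0$, then $(e,\Delta)$ is a fixed point of (2) for $r=0$ and $\mathcal Q=\mathbb Re$, so $w$ is not safe. It is enough to achieve $F<0$. Indeed, a separate absorbing state with $e=1$ has the positive integrand $w(\gamma)(1-\gamma)$, and we can choose its mass to make $F=0$.

Consider a finite acyclic chain $(X_j)$ that runs from $x_0$ to an absorbing state $z$ with $e(z)=0$. Set $\Delta(z)=0$ and define

$$F_\gamma=\mathbb E\sum_j\big(w(\gamma P\Delta)\,e\,\delta\big)(X_j).$$

This is continuous in $\gamma\in[0,1]$. If $F_1<0$, fix $\gamma<1$ with $F_\gamma<0$, and let $z$ return to $x_0$ with probability $\eta$. Away from $z$, the stationary distribution is proportional to the expected number of visits per excursion, and $z$ contributes nothing to $F$. As $\eta\to0$, the functions $\delta$ and $\Delta$ converge to their values at $\eta=0$. So $F<0$ for small $\eta$, and it remains to achieve $F_1<0$.

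**Step 3: The construction.** Suppose $\psi$ is not concave. By continuity there are $a_1,a_2\ge0$ with $\psi(\bar a)<\bar b$, where $b_i=\psi(a_i)$ and bars denote averages over $i=1,2$.

We build the chain backward from $z$, with $\gamma=1$. *Prepending an increment $v$* to a state $x$ means adding a state $x'$ that moves to $x$ and has $e(x')=e(x)+v$. Then $\Delta(x')=\Delta(x)+|v|$, and the summand at $x'$ is $w(\Delta(x))\,v\,e(x')$.

Fix $s>0$ and an integer $m$, and proceed as follows.

1. For each $i$, start a branch at $z$ by prepending $2m$ increments that alternate between $\pm a_i/(2m)$. They end at $(e,\Delta)=(0,a_i)$ and contribute $O(1/m)$.
2. On branch $i$, prepend $m$ further increments $sb_i/m$.
3. Add a state with $e=s\bar b$ that enters each branch with probability $1/2$. It has $\delta=0$ and $\Delta=\bar a+s\bar b$.
4. Prepend $m$ increments $-s\bar b/m$, and call the last state added $x_0$.

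As $m\to\infty$, $F_1$ converges to

$$\frac12\sum_{i=1}^2\int_0^{sb_i}w(a_i+u)\,u\,du-\int_0^{s\bar b}w(\bar a+s\bar b+u)\,(s\bar b-u)\,du=\frac{s^2\bar b}2\Big(1-\frac{\bar b}{\psi(\bar a)}\Big)+o(s^2).$$

This is negative for small $s$. ∎

### A.3 Proof of Theorem 3.3

**Case 1: $\ell$ is differentiable at $0$.** Choose $b>0$ with $-b\in\partial\ell(-1)$. For small $a>0$, the minimizers of $\ell(v)-av$ form a nonempty interval of positive numbers. Distinct values of $a$ give intervals with disjoint interiors. We can therefore choose $a>0$ with $b/a>C$ for which the minimizer $u$ is unique.

Take two absorbing states with masses $1-\eta$ and $\eta$. Let $\mathcal Q=\mathbb R\phi$ and choose the rewards so that

$$\phi=(1,M),\qquad M=\frac{(1-\eta)a}{\eta b},\qquad Q^\pi=(0,\,HuM+H).$$

For $Q=Hu\phi$, the residuals $Q-\mathcal BQ$ are $(u,-1)$. The subgradients $a$ and $-b$ balance, because $(1-\eta)a=\eta Mb$. The subgradient inequality at the first state is strict away from $u$, so $Q$ is the unique minimizer. Finally,

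$$\|Q-Q^\pi\|_1\ge(1-\eta)Hu,\qquad \varepsilon_1\le\|Q^\pi\|_1=(1-\eta)Hu\,\frac ab+\eta H.$$

The ratio exceeds $C$ for small $\eta$.

**Case 2: $\partial\ell(0)=[-a,b]$ with $a+b>0$.** By reflecting signs, assume $a\ge b$. Since $\gamma>1/2$, there is $n$ with $S=\sum_{j=1}^{n-1}\gamma^j>1$.

Take the cycle $j\to j-1\pmod n$ with uniform $\mu$, $r=0$, $\phi(j)=\gamma^j$ and $\mathcal Q=\mathbb R\phi$. For $Q=s\phi$ with $s>0$, the residual is $v=s(1-\gamma^n)$ at state $0$ and zero elsewhere. Up to the factor $1/n$, the regression objective has right derivative $\ell'_+(v)+bS>0$ and left derivative $\ell'_-(v)-aS$ at the coefficient $s$.

The left derivative is negative for small $s$, because $\ell'_-(v)\to b\le a$. Hence $Q\ne0$ is the unique minimizer, while $Q^\pi=0$ and $\varepsilon_1=0$. ∎

## B Proofs from Section 4

### B.1 Proof of Theorem 4.1

**Step 1: Properties of $U$.** The function $U$ is homogeneous of degree $q$. It is jointly convex, because $u^2/v$ is convex and nonincreasing in $v>0$, $v=h^{2-q}$ is concave, and $h^q$ is convex. Moreover,

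$$\partial_hU=\tfrac12q(2-q)\,h^{q-3}(h^2-u^2).$$

Hence $U(u,h)\ge|u|^q$. We also have $U(u,h)\le U(h,h)=h^q$ when $|u|\le h$.

The loss $\ell_\sigma$ is convex, coercive and differentiable, with $\ell_\sigma'(u)=qu\max\{|u|,\sigma\}^{q-2}$. So $Q_k$ exists and satisfies

$$\mu\big[h_k^{q-2}\delta_k\,(Q_k-f)\big]\le0\qquad\text{for all }f\in\mathcal Q.\tag{6}$$

This condition also characterizes the projection of $\mathcal BQ_{k-1}$ under $p_k\propto\mu h_k^{q-2}$.

**Step 2: A pointwise inequality.**

**Lemma B.1.** *Let $t,\delta,g\in\mathbb R$ and $\sigma>0$. Put $e=t+\delta$ and $h=\max\{|\delta|,\sigma\}$. Then*

$$U(e,h)\le U(t,\sigma)+|g|^q+qh^{q-2}\delta\,(e-g).$$

*Proof.* Let $\xi=|\delta|/h\le1$. For every $v\ge0$ we have $q\xi v-v^q\le(q-1)\xi^2$. For $q=1$ this is immediate. For $q>1$ the left side is at most $(q-1)\xi^{q/(q-1)}$ by Young's inequality, and $q/(q-1)\ge2$. Taking $v=|g|/h$ gives

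$$qh^{q-2}\delta g-|g|^q\le(q-1)\xi^2h^q.$$

Since $e^2-2\delta e=t^2-\delta^2$, it follows that

$$U(e,h)-qh^{q-2}\delta(e-g)-|g|^q\le\tfrac q2\,t^2h^{q-2}+\big(1-\tfrac q2\big)(1-\xi^2)h^q.$$

Now $h^{q-2}\le\sigma^{q-2}$. Also $(1-\xi^2)h^q\le\sigma^q$, because either $h=\sigma$ or $\xi=1$. The right side is therefore at most $U(t,\sigma)$. ∎

**Step 3: The recursion.** Let $f\in\mathcal Q$ attain $\varepsilon_q$, and put $g=f-Q^\pi$, so that $e_k-g=Q_k-f$. Apply Lemma B.1 at each state-action pair and average. By (6),

$$W_k\le\mu[U(t_k,\sigma_k)]+\varepsilon_q^q.$$

Homogeneity and Jensen's inequality give $U(t_k,\sigma_k)\le\gamma^qP\,U(e_{k-1},h_{k-1})$. Hence

$$W_k\le\gamma^q\,(\mu P)\big[U(e_{k-1},h_{k-1})\big]+\varepsilon_q^q.\tag{7}$$

Nothing so far has used stationarity. When $\mu P=\mu$, (7) is the claimed recursion. The remaining statements follow by iterating it and using the bounds on $U$ from Step 1. ∎

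### B.2 Proof of Theorem 4.3

**Upper bound.** Set $V_k=\mu[e_k^2/\Delta_k]$ and $D_k=\mu[\Delta_k]$. Optimality of $Q_k$ and the bound $|\delta_k|\le\Delta_k$ give $\mu[\delta_ke_k/\Delta_k]\le\varepsilon_1$. By (5) and $\Delta_k\ge\gamma P\Delta_{k-1}$,

$$V_k\le2\varepsilon_1+\gamma V_{k-1}-\mu[\delta_k^2/\Delta_k].$$

We have $\delta_k^2/\Delta_k\ge2(1-\gamma)|\delta_k|-(1-\gamma)^2\Delta_k$ and $\mu[|\delta_k|]=D_k-\gamma D_{k-1}$. Therefore $Z_k=V_k+(1-\gamma^2)D_k$ satisfies

$$Z_k\le2\varepsilon_1+\gamma V_{k-1}+2\gamma(1-\gamma)D_{k-1}\le2\varepsilon_1+\frac{2\gamma}{1+\gamma}Z_{k-1}.$$

So $\limsup_kZ_k\le2(1+\gamma)H\varepsilon_1$. The claim follows from $\|e_k\|_1\le\sqrt{V_kD_k}\le Z_k/(2\sqrt{1-\gamma^2})$.

**Lower bound.** Take two states $x_\pm$ that alternate, each of mass $1/4$. Put the remaining mass on a separate component $\{o,z\}$, in which $o$ moves to $z$, and $z$ moves to $o$ with probability $1-\gamma$ and otherwise stays. Let $\mathcal Q=\mathbb R\phi$, with

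$$\phi(x_\pm)=\sqrt H\pm1,\qquad \phi(o)=M,\qquad \phi(z)=0,\qquad Q^\pi=2M\,\mathbf 1_{\{o\}}.$$

Consider $Q=\phi$, $\delta=Q-\mathcal BQ$ and $\Delta=(I-\gamma P)^{-1}|\delta|$. The pair $(Q,\Delta)$ is a fixed point if $\mu[\phi\delta/\Delta]=0$.

On the first component,

$$\delta(x_\pm)=H^{-1/2}\pm(1+\gamma),\qquad \Delta(x_\pm)=A\pm B,\qquad A=(1+\gamma)H,\qquad B=\frac{H^{-1/2}}{1+\gamma}.$$

Its contribution to $\mu[\phi\delta/\Delta]$ is

$$F=\frac{(2+\gamma)A-2/(1+\gamma)}{2(A^2-B^2)}.$$

For $\gamma\ge1/2$ we have $A\ge3$ and $B\le1$, which gives $0<F\le1/H$.

On the second component, $\delta(o)=-M$ and $\delta(z)=\gamma(1-\gamma)M$. Solving for $\Delta$ gives $\Delta(o)=\kappa M$, with $\kappa=1+2\gamma^2/(1+\gamma-\gamma^2)\le3$. Its contribution is $-\mu(o)M/\kappa$.

The choice $M=\kappa F/\mu(o)$ makes the two contributions cancel. Then $0<\varepsilon_1\le\|Q^\pi\|_1\le6/H$, whereas $\|Q-Q^\pi\|_1\ge\sqrt H/2$. ∎

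### B.3 Proof of Theorem 4.4

The objective in (4) is continuous and coercive on a closed set, so a minimizer exists. By induction, $h_k\in\mathcal H$ and $h_k>0$, which gives the first two inequalities of the theorem.

Write $h=h_k$ and $\sigma=\beta h_{k-1}$, so that $h\ge\sigma\ge\gamma Ph_{k-1}$. Fix a positive $\bar h\in\mathcal H$. Both $\bar h$ and $\sigma-h$ are feasible directions at $h$, so

$$\mu[\delta_k^2\bar h/h^2]\le\mu[\bar h],\qquad \mu[h-\delta_k^2/h]\le\mu[\sigma(1-\delta_k^2/h^2)]\le\mu[\sigma].$$

For $f\in\mathcal Q$ and $g=f-Q^\pi$, optimality of $Q_k$ and the first of these inequalities give

$$\mu[\delta_ke_k/h]\le\mu[\delta_kg/h]\le\tfrac12\mu[\delta_k^2\bar h/h^2]+\tfrac12\mu[g^2/\bar h]\le\mu[U(g,\bar h)].$$

Combining these bounds with (5),

$$\begin{aligned}W_k&=\mu[\delta_ke_k/h]+\tfrac12\mu[t_k^2/h]+\tfrac12\mu[h-\delta_k^2/h]\\&\le\mu[U(g,\bar h)]+\tfrac\gamma2\mu[e_{k-1}^2/h_{k-1}]+\tfrac\beta2\mu[h_{k-1}].\end{aligned}$$

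The last two terms sum to at most $\beta W_{k-1}$. Take the infimum over $f$ and $\bar h$. ∎

## C Proof of Corollary 5.1

**Part (a).** For $\mu=d_\nu^\pi$ we have $\gamma\mu P=\mu-(1-\gamma)\nu$. Inequality (7) with $q=1$, together with $U(u,h)\ge|u|$, gives

$$W_k\le W_{k-1}-(1-\gamma)\,\nu[|e_{k-1}|]+\varepsilon(\pi).$$

Sum over $k=1,\dots,K$ and use $W_0\le H$ and $W_K\ge0$. This bounds $\frac1K\sum_{k<K}\nu[|e_k|]$ by $H(\varepsilon(\pi)+H/K)$. Averaging the iterates and clipping to $[0,H]$ cannot increase the error.

**Part (b).** The performance difference identity [19] states that

$$J(\pi^*)-J(\pi_i)=H\,\mathbb E_{s\sim d^*}\big\langle\pi^*(\cdot|s)-\pi_i(\cdot|s),\,Q^{\pi_i}(s,\cdot)\big\rangle.$$

Since $|\pi^*(a|s)-\pi_i(a|s)|\le1$, replacing $Q^{\pi_i}$ by $\widehat Q^{\pi_i}$ changes the expectation by at most $C\,\nu[|\widehat Q^{\pi_i}-Q^{\pi_i}|]$.

At each state, exponential weights with the stated step size and payoffs in $[0,H]$ has regret at most $H\sqrt{T\log|\mathcal A|/2}$ over $T$ rounds [20, Theorem 2.2]. Averaging over $i$ and applying part (a) proves the claim. ∎
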